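\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\lcx}{\precsim_{\mathrm{lcx}}}

\begin{document}

\title{Partial insurance and multivariate risk amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With one good, efficient insurance at a fair premium reduces risk. Charpentier, Galichon and Henry \cite{CGH} extend the link between efficient insurance and monotone reductions in risk to $d$ goods by means of $\mu$-comonotonic contracts. We show that, for every $d\geq2$, such a contract can make every linear portfolio of the retained risk riskier, in the sense of Rothschild and Stiglitz, than the same portfolio of the total risk. Over all compactly supported reference distributions $\mu$, the supremum of the amplification factor is $\sqrt d/2+O(1/\sqrt d)$ for square integrable risks, and it can be approached for both parties at once. It is of order $\sqrt{1+d/p}$ for risks with a finite moment of order $p\geq2$, and at most $1$ for risks with moments of all orders. If $\mu$ is only required to have a finite second moment, factors of order $d$ occur.
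\end{abstract}

\maketitle

\section*{Introduction}

When a risk on a single good is shared efficiently, nobody ends up with more risk than there was to share. Landsberger and Meilijson \cite{LM} showed that efficient shares are comonotonic, and that a comonotonic share is less dispersed than the total in the sense of Bickel and Lehmann. At a fair premium, efficient partial insurance is therefore a monotone mean preserving reduction in risk, and in particular a reduction in risk in the sense of Rothschild and Stiglitz \cite{RS}. For several goods, Ekeland, Galichon and Henry \cite{EGH} define comonotonicity relative to a reference distribution $\mu$. Carlier, Dana and Galichon \cite{CDG} relate this notion to Pareto efficiency, with $\mu$ in the role of the distribution of shadow prices. Charpentier, Galichon and Henry \cite{CGH} then define $\mu$-Bickel-Lehmann dispersion and show that $\mu$-comonotonic insurance contracts are exactly the reductions in that order.

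This paper asks how much risk reduction that result can be made to deliver. Some loss is known to occur: the comonotonic allocations of a given multivariate risk do not form a compact set, even up to constants \cite{CDG}. Indeed, a linear rule that retains $X=A(A+B)^{-1}Y$ out of a total risk $Y$, with $A$ and $B$ positive definite, can increase the variance of a given portfolio $\theta\cdot Y$ by any factor. Its determinant is less than one, however, so it lowers the variance of some other portfolio. One may thus expect that an efficient contract never increases the risk of all portfolios at once. For contracts with strictly convex potentials, this would follow from Proposition~3 of \cite{CGH}, which asserts that $\mu$-Bickel-Lehmann dispersion implies the strong dispersive order of \cite{GW}.

We show that this expectation is wrong, and we determine the extent of the failure over the class of compactly supported reference distributions. For every $L<\sqrt{d-1}/2$, we construct a contract under which every portfolio of \emph{each} party is a mean preserving increase in risk of $L$ times the same portfolio of the total. No contract in the class achieves a factor above $(d+2)/(2\sqrt{d+1})$, even for one party. If the total risk has a finite moment of order $p\geq2$, the optimal factor is of order $\sqrt{1+d/p}$. It exceeds one for all finite $p$ as soon as there are two goods, so the second part of Proposition~3 of \cite{CGH} does not hold. The expected conclusion is restored if the total risk has moments of all orders. The reference distribution is part of each construction. This is unavoidable, since we also show that the factor is at most one when $\mu$ is uniform on the cube.

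The comparison of all portfolios is known as the linear convex order, or lift zonoid order \cite{KM}. It is weaker than the multivariate convex order; see Pinelis \cite{Pinelis} and Gu\'eant \cite{Gueant} for recent examples. Those examples concern arbitrary pairs of distributions, whereas here one of the two must be an efficient share of the other. Our upper bounds combine this constraint with John's theorem \cite{John} and with the comparison of weak and strong moments due to Lata{\l}a and Nayar \cite{LN}.

Section~\ref{sec:def} defines risk amplification and states the main theorem. Section~\ref{sec:lower} constructs the contracts and Section~\ref{sec:upper} proves the matching bounds. Section~\ref{sec:unbounded} shows that these bounds fail without compactness of the support of $\mu$. We end with some open questions.

\subsection*{Notation and basic definitions}

The scalar product and Euclidean norm of $\R^d$ are written $x\cdot y$ and $\|x\|$, and $(e_j)$ is the canonical basis. For a random variable $\xi$, we write $\|\xi\|_\kappa=(\E|\xi|^\kappa)^{1/\kappa}$. The set of square integrable random vectors with a Lebesgue density is denoted by $\mathcal D$. Statements from \cite{CGH} are numbered as in the arXiv version.

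For centered random variables, $\xi'$ is a mean preserving increase in risk of $\xi$ if $\E f(\xi)\leq\E f(\xi')$ for all convex $f$. Each of the following is equivalent to this property (Section~3.A of \cite{SS}):
\begin{itemize}
\item $\E(\xi-t)_+\leq\E(\xi'-t)_+$ for all $t\in\R$;
\item $I_a(\xi)\leq I_a(\xi')$ for all $a\in(0,1)$, where $I_a(\xi)$ is the integral of the quantile function of $\xi$ over $(1-a,1)$.
\end{itemize}
The functional $I_a$ is sublinear in $\xi$ and concave in $a$. For centered random vectors, we write $Y\lcx X$ if $\theta\cdot X$ is a mean preserving increase in risk of $\theta\cdot Y$ for every $\theta\in\R^d$. Since $\E(\xi+t)_+=t+\E(-\xi-t)_+$ for centered $\xi$, this amounts to
\begin{equation}\label{eq:stoploss}
\E(\theta\cdot Y-t)_+\leq\E(\theta\cdot X-t)_+\quad\text{for all }\theta\neq0\text{ and }t>0.
\end{equation}

\section{Partial insurance and risk amplification}\label{sec:def}

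An individual who bears a risk $Y$ retains $X$ and cedes $Z=Y-X$ at a fair premium. Means play no role, so we center all three.

\begin{definition}[Contract]
Let $\mu$ be an absolutely continuous distribution on $\R^d$ with finite second moment. A \emph{contract} with reference $\mu$ is a pair $(X,Z)$ of centered random vectors such that $X$, $Z$ and $Y=X+Z$ belong to $\mathcal D$ and
\[
X=\nabla\varphi(U),\qquad Z=\nabla\psi(U).
\]
Here $U$ has distribution $\mu$, and the \emph{potentials} $\varphi,\psi$ are real convex functions on an open convex set $\Omega$ with $\mu(\Omega)=1$.
\end{definition}

This says that $X$ and $Z$ are $\mu$-comonotonic. By Theorem~3 of \cite{CGH}, $Y$ is then a mean preserving increase of $X$ in $\mu$-Bickel-Lehmann dispersion. We allow $\Omega\neq\R^d$, as one must if unbounded prospects are to have quantiles relative to a compactly supported $\mu$.

\begin{remark}
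Contracts are Pareto efficient \cite{CDG}. We recall the argument for compactly supported $\mu$, where $\Omega$ can be taken bounded. The conjugates $\varphi^*(x)=\sup_{v\in\Omega}(v\cdot x-\varphi(v))$ and $\psi^*$ are then Lipschitz convex functions. For any split $Y=X'+Z'$,
\[
\varphi^*(X')+\psi^*(Z')\geq U\cdot Y-\varphi(U)-\psi(U)=\varphi^*(X)+\psi^*(Z),
\]
with equality only if $X'=\nabla\varphi(U)$. Hence the contract is the unique maximizer of the sum of expected utilities for two agents with concave utility functions $-\varphi^*$ and $-\psi^*$. Moreover, $\varphi^*(Y)\geq\varphi^*(X)+U\cdot Z$, and $\E[U\cdot Z]>0$ by monotonicity of $\nabla\psi$. The first agent therefore strictly gains from insurance.
\end{remark}

\begin{definition}[Risk amplification]
The \emph{amplification} of a contract is
\[
\lambda=\sup\{L\geq0:\;LY\lcx X\}.
\]
For $2\leq p<\infty$, we denote by $\Lambda(d,p)$ the supremum of $\lambda$ over all contracts in dimension $d$ with a compactly supported reference and $\E\|Y\|^p<\infty$.
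\end{definition}

If $LY\lcx X$, the variance of every portfolio is multiplied by at least $L^2$, and its expected shortfall at every level by at least $L$. When $d=1$, every contract has $\lambda\leq1$ by \cite{LM}.

\begin{theorem}[Maximal risk amplification]\label{thm:main}
Let $d\geq2$ and $2\leq p<\infty$.
\begin{itemize}
\item[(a)] $\dfrac{\sqrt{d-1}}{2}\leq\Lambda(d,2)\leq\dfrac{d+2}{2\sqrt{d+1}}$.
\item[(b)] $c\sqrt{1+d/p}\leq\Lambda(d,p)\leq2\sqrt e\,\sqrt{1+d/p}$, where $c>0$ is an absolute constant.
\item[(c)] $\Lambda(d,p)>1$. However, $\lambda\leq1$ for every contract with a compactly supported reference whose total risk has moments of all orders.
\end{itemize}
\end{theorem}

By (a), $\Lambda(d,2)^2$ lies between $(d-1)/4$ and $(d+4)/4$. The theorem is the combination of Theorems~\ref{thm:lower} and~\ref{thm:upper} below.

\section{Efficient contracts that increase risk}\label{sec:lower}

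\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\geq2$ and $2\leq p<\infty$. Each of the following is achieved by a contract with strictly convex potentials and a reference supported in $[0,1]^d$.
\begin{itemize}
\item[(a)] For any given $0<L<\sqrt{d-1}/2$: $LY\lcx X$ and $LY\lcx Z$.
\item[(b)] If $d\geq C_0p$, where $C_0\geq1$ is an absolute constant: $X$ and $Z$ have finite moments of order $p$, and $LY\lcx X$ and $LY\lcx Z$ with $L=\sqrt{d/p}/13$.
\item[(c)] $X$ and $Z$ have finite moments of order $p$, and $LY\lcx X$ for some $L>1$.
\end{itemize}
\end{theorem}

This gives all the lower bounds of Theorem~\ref{thm:main}, since (c) covers the range $d<C_0p$ left out by (b).

The following example explains the mechanism. Let $X$ be uniform on $\{-1,1\}^d$, and obtain $Z$ by reversing all the signs of $X$ except a randomly chosen one. The total is $Y=\pm2e_j$. The split is optimal for two agents who care only about their largest absolute coordinate, and each share has covariance matrix $d/4$ times that of $Y$. Two things are missing. First, these agents have many other optimal splits, and $X$ is not even a function of $Y$. Second, the portfolio $e_1\cdot Y$ has a larger range than $e_1\cdot X$, so the comparison does not extend to all convex functions. We deal with these two points in turn.

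\subsection{Discrete contracts}

\begin{definition}[Discrete contract]
A random triple $(U,X,Z)$ with countably many values is a \emph{discrete contract} if there are real convex functions $\varphi,\psi$ on an open convex set $\Omega\subset\R^d$ such that:
\begin{itemize}
\item[(i)] $U\in\Omega$, $X\in\partial\varphi(U)$ and $Z\in\partial\psi(U)$, and each value of $U$ is isolated from the others;
\item[(ii)] on each event $\{U=u\}$, the pair $(X,Z)$ takes finitely many values, and there is a unit vector $\nu$ such that $\nu\cdot X$ and $\nu\cdot Z$ are constant.
\end{itemize}
\end{definition}

Condition (ii) is what allows ties to be broken in favor of the given split.

\begin{lemma}[Regularization]\label{lem:reg}
Let $(U,X,Z)$ be a discrete contract and let $\eta>0$. There are strictly convex functions $\varphi',\psi'$ on $\Omega$ and a random vector $U'\in\Omega$ such that $X'=\nabla\varphi'(U')$ and $Z'=\nabla\psi'(U')$ satisfy
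\[
\|U'-U\|\leq\eta,\qquad\|X'-X\|\leq3\eta,\qquad\|Z'-Z\|\leq3\eta,
\]
and $U'$, $X'$, $Z'$ and $X'+Z'$ have densities.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $\omega(v)=\sqrt{1+\|v\|^2}$. This function is strictly convex, and its gradient is a diffeomorphism onto the open unit ball. Around the values $u$ of $U$, choose disjoint open balls $B_u\subset\Omega$ of radius at most $\eta$.

Fix $u$, let $\nu$ be as in (ii), and let $(x_j,z_j)$, $1\leq j\leq J$, be the values of $(X,Z)$ on $\{U=u\}$. For $h,\delta>0$, define the affine functions
\[
\ell_{u,j}(v)=\varphi(u)+\eta\omega(u)+\bigl(x_j+\eta\nabla\omega(u)+\delta j\nu\bigr)\cdot(v-u)+h-\delta^2j^2/2.
\]
By strict convexity, there is $c>0$ such that $\omega(v)-\omega(u)-\nabla\omega(u)\cdot(v-u)\geq c\|v-u\|$ outside $B_u$. Since $x_j\in\partial\varphi(u)$, it follows that
\[
\varphi(v)+\eta\omega(v)-\ell_{u,j}(v)\geq(\eta c-\delta J)\|v-u\|-h>0\quad\text{on }\Omega\setminus B_u
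\]
for all small $h$ and $\delta$. Fix such an $h$ and put $v_j=u+\delta j\nu$. Since $\nu\cdot x_i$ does not depend on $i$,
\[
\ell_{u,j}(v_j)-\ell_{u,i}(v_j)=\delta^2(i-j)^2/2.
\]
Moreover, $\ell_{u,j}(v_j)-\varphi(v_j)-\eta\omega(v_j)\to h$ as $\delta\to0$. For small $\delta\leq\eta/J$, there is therefore a ball $B_{u,j}\subset B_u$ around $v_j$ on which $\ell_{u,j}$ exceeds $\varphi+\eta\omega$ and every $\ell_{u,i}$ with $i\neq j$.

Do this for every $u$ and set
\[
\varphi'=\eta\omega+\max\Bigl\{\varphi+\eta\omega,\;\sup_{u,j}\ell_{u,j}\Bigr\}.
\]
At any point, at most one value $u$ contributes to the maximum. Hence $\varphi'$ is finite and strictly convex on $\Omega$, and it equals $\eta\omega+\ell_{u,j}$ on $B_{u,j}$. Construct $\psi'$ in the same way, taking $h$, $\delta$ and the balls $B_{u,j}$ small enough to serve for both functions.

Given $(U,X,Z)=(u,x_j,z_j)$, let $U'$ be uniform on $B_{u,j}$. On that event,
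\[
X'=x_j+\eta\nabla\omega(u)+\delta j\nu+\eta\nabla\omega(U'),
\]
and likewise for $Z'$. All the assertions follow.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $X,Y$ be centered, let $0<L'<L$, and suppose that $LY\lcx X$ and that $X$ is not supported by a hyperplane. There is $\eta>0$ such that $\|X'-X\|\leq\eta$ and $\|Y'-Y\|\leq\eta$ imply $L'(Y'-\E Y')\lcx X'-\E X'$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\|\theta\|=1$ and write $\bar a=\min(a,1-a)$. By concavity in $a$ and compactness of the sphere, $I_a(\theta\cdot X)\geq2\bar aI_{1/2}(\theta\cdot X)\geq c\bar a$ for some $c>0$. A centered variable bounded by $2\eta$ has $I_a\leq2\eta\bar a$. By sublinearity,
\[
I_a\bigl(\theta\cdot(X'-\E X')\bigr)-L'I_a\bigl(\theta\cdot(Y'-\E Y')\bigr)\geq(1-L'/L)c\bar a-2\eta(1+L')\bar a,
\]
which is nonnegative for small $\eta$.
\end{proof}

\subsection{Contracts with Pareto tails}

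A \emph{frame} in $\R^n$ is a random triple $(u,x,z)$ with finitely many values for which there are constants $\alpha,\beta>0$ such that
\[
u\cdot x=\alpha,\qquad u\cdot z=\beta,\qquad u\cdot x'\leq\alpha,\qquad u\cdot z'\leq\beta
\]
for any two values $(u,x,z)$ and $(u',x',z')$. We write $y=x+z$.

Let $w$ be a random vector with finitely many values, such that $w$ lies in the convex hull of the values of $x$, and $-w$ in that of the values of $z$. Let $\kappa>2$ and let $R$ be independent of the frame, with $\PP(R>r)=r^{-\kappa}$ for $r\geq1$. For $\pi\in(0,1)$, consider the mixture
\begin{equation}\label{eq:mix}
(X,Z)=\begin{cases}(Rx,Rz)&\text{with probability }\pi,\\ (w,-w)&\text{with probability }1-\pi,\end{cases}
\qquad Y=X+Z.
\end{equation}

\begin{lemma}[From frames to contracts]\label{lem:frame}
Let $n\leq d$. If $n=d$, assume that $w$ is supported by a hyperplane. Suppose that $X$ and $Z$ in \eqref{eq:mix} are centered, that $X$ is not supported by a hyperplane of $\R^n$, and that $LY\lcx X$. For every $0<L'<L$, there is a contract $(X',Z')$ in dimension $d$ with $L'Y'\lcx X'$. It has strictly convex potentials, a reference supported in $[0,1]^d$, and finite moments of all orders below $\kappa$. If $Z$ satisfies the same hypotheses as $X$, we can also have $L'Y'\lcx Z'$.
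\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
If $n<d$, let $\sigma$ be independent and uniform on $\{-1,1\}^{d-n}$, and replace $u,x,z,w$ by $(u,0)$, $(x,\sigma)$, $(z,-\sigma)$, $(w,0)$. This pads $Y$ with zeros and adds conditionally centered noise to $X$ and $Z$. The hypotheses now hold in $\R^d$, so we may assume $n=d$.

Round $R$ up to the grid $\{1+\delta,1+2\delta,\dots\}$. This moves $(X,Z)$ uniformly by $O(\delta)$. Put $U=(1-1/R)u$ in the first case of \eqref{eq:mix} and $U=0$ in the second. Let $H_x(v)$ and $H_z(v)$ be the maxima of $v\cdot x$ and $v\cdot z$ over the values of the frame, and define
\[
\varphi=-\alpha\log(1-H_x/\alpha),\qquad\psi=-\beta\log(1-H_z/\beta)
\]
on $\Omega=\{H_x<\alpha,\;H_z<\beta\}$. These functions are convex.

At $v=(1-1/R)u$, we have $x\in\partial H_x(v)$ and $1-H_x(v)/\alpha=1/R$. Hence $Rx\in\partial\varphi(v)$, and similarly $Rz\in\partial\psi(v)$. The conditions on $w$ give $w\in\partial\varphi(0)$ and $-w\in\partial\psi(0)$. The values of $U$ are isolated. A nonzero value determines $R$ and $u$, so (ii) holds there with $\nu=u/\|u\|$. At $U=0$, it holds with $\nu$ normal to the hyperplane that supports $w$.

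We thus have a discrete contract with bounded $U$. Apply Lemma~\ref{lem:reg}, center the shares by subtracting linear functions from the potentials, and apply Lemma~\ref{lem:stab} with $\delta$ and $\eta$ small. Finally, replacing $U'$ by $aU'+b$ and each potential $f$ by $v\mapsto af((v-b)/a)$, with $a>0$, leaves the shares unchanged. This brings the reference into $[0,1]^d$.
\end{proof}

We shall use the stop-loss transform of $R$. For $t>0$,
\begin{equation}\label{eq:G}
G_t(s):=\E(Rs-t)_+=\begin{cases}s_+^\kappa\, t^{1-\kappa}/(\kappa-1)&\text{if }s\leq t,\\ \kappa s/(\kappa-1)-t&\text{if }s\geq t.\end{cases}
\end{equation}
This function is convex, nondecreasing and continuously differentiable. The first expression is an upper bound for it at every $s$.

\subsection{Many goods}

For symmetric frames, a comparison of a single moment suffices, at the cost of one dimension.

\begin{lemma}[Symmetric frames]\label{lem:sym}
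Let $(u,x,z)$ be a frame in $\R^n$ such that $x$, $-x$ and $z$ have the same distribution, $y$ is symmetric, and the values of $x$ span $\R^n$. Suppose that
\[
\|\theta\cdot x\|_\kappa\geq L_0\|\theta\cdot y\|_\kappa\quad\text{for all }\theta\in\R^n.
\]
Then the conclusion of Lemma~\ref{lem:frame} holds in dimension $n+1$, for both shares and every $0<L'<L_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Take $w=x$ in \eqref{eq:mix}, so that $X$ and $Z$ are centered and have the same distribution. Fix $\varepsilon\in(0,1)$ and put $L=(1-\varepsilon)L_0$. By Lemma~\ref{lem:frame}, it is enough to prove $LY\lcx X$ for small $\pi$. We use \eqref{eq:stoploss}. Let $\theta\neq0$ and let $h>0$ be the largest value of $\theta\cdot x$.

If $t\geq(1-\varepsilon)h$, then \eqref{eq:G} and the symmetry of $x$ and $y$ give
\begin{align*}
\E(\theta\cdot X-t)_+&\geq\pi\,\E G_t\bigl((1-\varepsilon)\theta\cdot x\bigr)
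=\frac{\pi t^{1-\kappa}}{2(\kappa-1)}(1-\varepsilon)^\kappa\|\theta\cdot x\|_\kappa^\kappa\\
&\geq\frac{\pi t^{1-\kappa}}{2(\kappa-1)}L^\kappa\|\theta\cdot y\|_\kappa^\kappa
\geq\pi\,\E G_t(L\theta\cdot y)=\E(L\theta\cdot Y-t)_+.
\end{align*}

If $0<t<(1-\varepsilon)h$, let $q$ be the smallest probability of a value of $x$. The second case of \eqref{eq:mix} gives $\E(\theta\cdot X-t)_+\geq(1-\pi)q\varepsilon h$, whereas
\[
\E(L\theta\cdot Y-t)_+\leq\pi L_0\|\theta\cdot y\|_\kappa\,\E R\leq\pi h\,\E R.
\]
It remains to choose $\pi$ with $\pi\E R\leq(1-\pi)q\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $n=d-1$. Let $x$ be uniform on $\{-1,1\}^n$, and let $j$ be independent and uniform on $\{1,\dots,n\}$. Put $u=x_je_j$ and $z=2u-x$. Then $z$ is also uniform on $\{-1,1\}^n$, and $(u,x,z)$ is a frame with $\alpha=\beta=1$. For $\kappa>2$,
\[
\|\theta\cdot x\|_\kappa\geq\|\theta\|,\qquad
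\|\theta\cdot y\|_\kappa=2\Bigl(\frac1n\sum_{i}|\theta_i|^\kappa\Bigr)^{1/\kappa}\leq2n^{-1/\kappa}\|\theta\|.
\]
Lemma~\ref{lem:sym} applies with $L_0=n^{1/\kappa}/2$, which exceeds $L$ when $\kappa$ is close to $2$.
\end{proof}

For higher moments, this frame only gives $n^{1/p}/2$. To reach $\sqrt{n/p}$, we spread the total risk over all coordinates and concentrate the difference between the shares on one.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $n=d-1$ and let $\kappa$ be the even integer in $(p,p+2]$. If $C_0$ is large, then $n$ is large and $\kappa\leq n/100$.

We first choose a linear code by Varshamov's random argument (see \cite{MS}). Let $k=\lfloor n/8\rfloor$, and let $b_1,\dots,b_n$ be independent and uniform in $\mathbb F_2^k$. By Hoeffding's inequality, the probability that $|\sum_i(-1)^{a\cdot b_i}|>n/2$ for some nonzero $a\in\mathbb F_2^k$ is at most $2^{k+1}e^{-n/8}$. The probability that some nonempty family of at most $\kappa$ of the $b_i$ sums to zero is at most $2^{-k}(100e)^{n/100}$. Both bounds tend to zero as $n\to\infty$, so we can fix $b_1,\dots,b_n$ for which neither event occurs.

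Let $u_i=\sigma(-1)^{a\cdot b_i}$, where $a$ is uniform in $\mathbb F_2^k$ and $\sigma$ is an independent uniform sign. The vector $u$ is symmetric, and any two of its values satisfy $u'=\pm u$ or $|u\cdot u'|\leq n/2$. Any $\kappa$ of its coordinates are independent uniform signs. Since $\kappa$ is an even integer, Khintchine's inequality gives $\|\theta\cdot u\|_\kappa\leq\sqrt\kappa\,\|\theta\|$.

With an independent uniform index $j$ and an independent uniform sign $\sigma'$, put
\[
W=\frac{\sigma'}{3}(nu_je_j-u),\qquad x=u+W,\qquad z=u-W.
\]
We have $u\cdot W=0$. For any value $u'\neq\pm u$, we have $|u'\cdot W|\leq(n+n/2)/3=n/2$. Hence $(u,x,z)$ is a frame with $\alpha=\beta=n$, and it has the symmetries required in Lemma~\ref{lem:sym}. Furthermore, $y=2u$ and
\[
\E(\theta\cdot x)^2=\|\theta\|^2+\frac{n-1}{9}\|\theta\|^2\geq\frac n9\|\theta\|^2.
\]
The lemma applies with $L_0=\sqrt{n/\kappa}/6\geq\sqrt{d/p}/12$.
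\end{proof}

\subsection{Two goods}

In the plane, we use a frame in which the ceded risk is, on average, a hedge for the retained risk. It is built on a triangle, as is the example of \cite{Pinelis}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Fix $\kappa>p$ and $\tau=4^{-\kappa}/\kappa$. Let $a_1,a_2,a_3$ be unit vectors of $\R^2$ with sum zero, and let $(i,j,k)$ be a uniformly chosen permutation of $(1,2,3)$. Then
\[
u=-a_k,\qquad x=a_i,\qquad z=\tau a_j
\]
is a frame with $\alpha=1/2$ and $\beta=\tau/2$, and $\E[z\mid x]=-\tau x/2$. We claim that
\begin{equation}\label{eq:claim}
\E G_t(\theta\cdot y)<\E G_t(\theta\cdot x)\quad\text{for all }\theta\neq0\text{ and }t>0.
\end{equation}

Order the numbers $\theta\cdot a_i$ as $\xi_1\geq\xi_2\geq\xi_3$. They sum to zero, so $\xi_1>0$ and $-2\xi_1\leq\xi_3\leq-\xi_1/2$. The derivative $G_t'$ is a positive multiple of $\gamma(s)=\min(s_+/t,1)^{\kappa-1}$. Write $\gamma_{ij}=\gamma(\xi_i+\tau\xi_j)$. By convexity,
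\begin{equation}\label{eq:tangent}
G_t(\xi_i+\tau\xi_j)-G_t(\xi_i)\leq\tau\xi_jG_t'(\xi_i+\tau\xi_j),
\end{equation}
so we study the sign of $D=\sum_{i\neq j}\xi_j\gamma_{ij}$. We have $\gamma_{31}=\gamma_{32}=0$. Substituting $\xi_3=-\xi_1-\xi_2$ gives
\[
D=\xi_2(\gamma_{12}-\gamma_{13})+\xi_1(\gamma_{21}-\gamma_{23})-\xi_1\gamma_{13}-\xi_2\gamma_{23}.
\]
Now $\gamma_{12}\geq\gamma_{13}$, and $\gamma_{23}=0$ if $\xi_2\leq0$. Therefore
\begin{equation}\label{eq:D}
D/\xi_1\leq(\gamma_{12}-\gamma_{13})+(\gamma_{21}-\gamma_{23})-\gamma_{13}.
\end{equation}

Suppose first that $\xi_1+\tau\xi_3\geq t$. Then $\gamma_{12}=\gamma_{13}=1$, so $D\leq0$. If $D=0$, then $\gamma_{21}\neq\gamma_{23}$, and one of the two inequalities \eqref{eq:tangent} with $i=2$ is strict. In either case, \eqref{eq:claim} holds.

Suppose next that $\xi_1+\tau\xi_3<t$. Then $\gamma_{13}\geq(\xi_1/(2t))^{\kappa-1}$. In each of the two differences in \eqref{eq:D}, the arguments of $\gamma$ are at most $2\xi_1$ and differ by at most $3\tau\xi_1$. The sum of the two differences is thus at most $6\tau(\kappa-1)2^{\kappa-2}(\xi_1/t)^{\kappa-1}$. By the choice of $\tau$, this is less than $\gamma_{13}$. Hence $D<0$, and \eqref{eq:claim} is proved.

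Let $b$ be a unit vector orthogonal to $a_1$, and let $w=\pm\tau b/2$ with equal probabilities. This choice is allowed in \eqref{eq:mix}, because the triangle with vertices $a_1,a_2,a_3$ contains the centered disc of radius $1/2$. Take $\pi=1/2$ and consider the continuous function
\[
\Delta(\theta,t,L)=\E(\theta\cdot X-t)_+-\E(L\theta\cdot Y-t)_+,\qquad\|\theta\|=1.
\]
By \eqref{eq:claim}, $\Delta(\theta,t,1)>0$ for $t>0$. Letting $t\to0$ in \eqref{eq:claim} gives $\E(\theta\cdot y)_+\leq\E(\theta\cdot x)_+$, so the contribution of $w$ makes $\Delta(\theta,0,1)$ positive when $\theta\neq\pm a_1$. When $\theta=\pm a_1$, the variables $\theta\cdot y$ and $\theta\cdot x$ have the same sign. Then $\E(\theta\cdot y)_+=(1-\tau/2)\E(\theta\cdot x)_+$, and again $\Delta(\theta,0,1)>0$.

By compactness, there is $L\in(1,2)$ such that $\Delta(\theta,t,L)>0$ for all unit $\theta$ and all $t\in[0,2]$. Since $\|x\|,\|y\|,\|w\|\leq1$, formula \eqref{eq:G} shows that $\Delta(\theta,t,L)=(t/2)^{1-\kappa}\Delta(\theta,2,L)$ for $t\geq2$. Thus $LY\lcx X$, and Lemma~\ref{lem:frame} with $n=2$ completes the proof.
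\end{proof}

\subsection{Relation to the strong dispersive order}

In \cite{GW}, $Y$ is said to dominate $X$ in the strong dispersive order if it has the distribution of $T(X)$ for a map $T$ with $\|T(x)-T(x')\|\geq\|x-x'\|$ for all $x,x'$.

\begin{corollary}\label{cor:strong}
For every $d\geq2$, there is a contract with bounded shares, strictly convex potentials on $\R^d$ and a reference supported in $[0,1]^d$, such that $Y$ does not dominate $X$ in the strong dispersive order.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Applied to two independent copies of $X$, the expansion property gives $\E\|Y\|^2\geq\E\|X\|^2$ for centered vectors. The contract of Theorem~\ref{thm:lower}(c) satisfies the strict reverse inequality. After recentering, that inequality persists if we condition $U$ on a large compact subset of $\Omega$. We can then replace each potential by the supremum of its supporting affine functions at the points of a compact neighborhood of that subset, and add $\varepsilon\|v\|^2$. The new potentials are finite and strictly convex on $\R^d$. Their gradients have Lipschitz inverses, so the shares and the total have densities. For small $\varepsilon$, the strict inequality still holds.
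\end{proof}

This contradicts the second part of Proposition~3 of \cite{CGH}. The argument given there shows that a certain Jacobian matrix $J$ has positive eigenvalues. Since $J$ need not be symmetric, it does not follow that $I+J$ expands distances.

\section{Bounds on risk amplification}\label{sec:upper}

\begin{theorem}[Upper bounds]\label{thm:upper}
Every contract in dimension $d$ with a compactly supported reference satisfies the following.
\begin{itemize}
\item[(a)] $\lambda\leq(d+2)/(2\sqrt{d+1})$.
\item[(b)] If $p\geq2$ and $\E\|Y\|^p<\infty$, then $\lambda\leq2\sqrt e\,\sqrt{1+d/p}$.
\item[(c)] If $Y$ has moments of all orders, then $\lambda\leq1$.
\end{itemize}
\end{theorem}

Let $S$ be the set of points of $\Omega\cap\operatorname{supp}\mu$ at which both potentials are differentiable, so that $\mu(S)=1$. In this section, we write $x(u)=\nabla\varphi(u)$, $z(u)=\nabla\psi(u)$ and $y(u)=x(u)+z(u)$ for $u\in S$. Bounded and unbounded total risks call for different arguments.

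\subsection{Bounded risks}

\begin{proposition}[No amplification of bounded risks]\label{prop:bounded}
If $Y$ is bounded, then $\lambda\leq1$, whether or not $\mu$ has compact support.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $H$ be the support function of the support of $Y$. Since $Y$ is centered and has a density, $H(\theta)>0$ for $\theta\neq0$. After removing a null set from $S$, we have $\theta\cdot y(u)\leq H(\theta)$ for all $\theta$ and all $u\in S$.

Suppose that $LY\lcx X$ with $L>1$. The essential supremum of $\theta\cdot X$ is then at least $LH(\theta)$. By compactness of the sphere, there is a finite set $T\subset S$, with at least two points, such that
\begin{equation}\label{eq:finite}
\max_{w\in T}\theta\cdot x(w)>H(\theta)\quad\text{for all }\theta\neq0.
\end{equation}

For a convex function $f$, write $D_f(v,w)=f(v)-f(w)-\nabla f(w)\cdot(v-w)$. With $\chi=\varphi+\psi$, we have $0\leq D_\varphi\leq D_\chi$. For each $v\in T$, choose a maximizer of $D_\chi(v,\cdot)$ on $T$ that differs from $v$. This is possible because $D_\chi(v,v)=0$. Iterating this choice produces a cycle $v_0,v_1,\dots,v_k=v_0$ whose steps $\theta_i=v_{i+1}-v_i$ are nonzero. For every $w\in T$,
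\begin{align*}
\theta_i\cdot x(w)&=\varphi(v_{i+1})-\varphi(v_i)+D_\varphi(v_i,w)-D_\varphi(v_{i+1},w)\\
&\leq\varphi(v_{i+1})-\varphi(v_i)+D_\chi(v_i,v_{i+1})\\
&=\psi(v_i)-\psi(v_{i+1})+\theta_i\cdot y(v_{i+1}).
\end{align*}
Taking the maximum over $w$ and summing around the cycle gives
\[
\sum_i\max_{w\in T}\theta_i\cdot x(w)\leq\sum_iH(\theta_i),
\]
which contradicts \eqref{eq:finite}.
\end{proof}

\subsection{Unbounded risks}

Let $\mu$ have compact support, and let $K$ be the convex hull of that support. It is a convex body, and it is also the closed convex hull of $S$. We call two vectors $\xi,\zeta$ \emph{conormal} if there is $u\in K$ such that
\[
(u-v)\cdot\xi\geq0\quad\text{and}\quad(u-v)\cdot\zeta\geq0\qquad\text{for all }v\in K.
\]
The next lemma rests on the fact that large shares are nearly conormal.

\begin{lemma}[Large shares]\label{lem:large}
Let $N$ be a norm such that $N(\xi)\leq B\,N(\xi+\zeta)$ for all conormal $\xi,\zeta$. For every $B'>B$, there is $t>0$ such that $N(X)\leq\max\{t,B'N(Y)\}$ almost surely.
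\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Otherwise, there are $u_n\in S$ with $r_n:=N(x(u_n))\to\infty$ and $r_n>B'N(y(u_n))$. Along a subsequence, $u_n\to u\in K$, $x(u_n)/r_n\to\xi$ and $z(u_n)/r_n\to\zeta$. For $v\in S$, convexity of $\varphi$ gives $(u_n-v)\cdot(x(u_n)-x(v))\geq0$. Dividing by $r_n$ and passing to the limit yields $(u-v)\cdot\xi\geq0$. This extends to all $v\in K$, and the same holds for $\zeta$. Hence $1=N(\xi)\leq B\,N(\xi+\zeta)\leq B/B'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All three bounds are at least $1$, so by Proposition~\ref{prop:bounded} we may assume that $Y$ is unbounded. Suppose that $LY\lcx X$. Then
\begin{equation}\label{eq:ridge}
\E F(LY)\leq\E F(X)
\end{equation}
whenever $F$ is a mixture of nonnegative convex functions of linear forms.

(a) By John's theorem \cite{John}, some affine image of $K$ lies in the unit ball and contains unit vectors $v_i$ such that, for suitable weights $c_i>0$,
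\[
\sum_ic_iv_i=0,\qquad\sum_ic_iv_iv_i^\top=I,\qquad\sum_ic_i=d.
\]
Replacing $U$ by $MU+b$ and multiplying both shares by $(M^\top)^{-1}$ gives a contract with the same amplification. We may therefore assume that $K$ itself has this property.

If $\xi\neq0$ and $\zeta$ are conormal at $u$, then
\[
0\leq\sum_ic_i\,[(u-v_i)\cdot\xi]\,[(u-v_i)\cdot\zeta]=A\xi\cdot\zeta,\qquad A=I+d\,uu^\top.
\]
The eigenvalues of $A$ lie in $[1,d+1]$, so $(A-I)((d+1)I-A)$ is positive semidefinite. As in the usual proof of Kantorovich's inequality, we obtain
\[
2\sqrt{d+1}\,\|A\xi\|\,\|\xi\|\leq\|A\xi\|^2+(d+1)\|\xi\|^2\leq(d+2)\,A\xi\cdot\xi.
\]
On the other hand, $A\xi\cdot\xi\leq A\xi\cdot(\xi+\zeta)\leq\|A\xi\|\,\|\xi+\zeta\|$. Hence Lemma~\ref{lem:large} applies to the Euclidean norm with $B=(d+2)/(2\sqrt{d+1})$.

Take $B'>B$ and the corresponding $t$. Let $F(x)$ be the average of $(|\theta\cdot x|-t)_+$ over the unit sphere. It is a function of $\|x\|$ that vanishes on $[0,t]$ and is strictly increasing beyond $t$. Thus $F(X)\leq F(B'Y)$. If $L>B'$, the unboundedness of $Y$ gives $\E F(B'Y)<\E F(LY)<\infty$, contrary to \eqref{eq:ridge}. Therefore $L\leq B$.

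(b) Consider the norm $N(\xi)=\max_{v,v'\in K}(v'-v)\cdot\xi$. If $\xi,\zeta$ are conormal at $u$, then
\[
N(\xi)=\max_{v\in K}(u-v)\cdot\xi\leq\max_{v\in K}(u-v)\cdot(\xi+\zeta)\leq N(\xi+\zeta).
\]
So Lemma~\ref{lem:large} applies with $B=1$. Suppose that $\nu$ is a probability measure on the dual unit ball of $N$ such that
\begin{equation}\label{eq:pietsch}
N(x)^p\leq C^p\int|\theta\cdot x|^p\,d\nu(\theta)\quad\text{for all }x.
\end{equation}
Take $B'>1$ and the corresponding $t$, and put $F(x)=\int(|\theta\cdot x|^p-t^p)_+\,d\nu(\theta)$. Jensen's inequality, \eqref{eq:ridge} and Lemma~\ref{lem:large} give
\begin{align*}
\E\bigl((L/C)^pN(Y)^p-t^p\bigr)_+&\leq\E F(LY)\leq\E F(X)\\
&\leq\E\bigl(N(X)^p-t^p\bigr)_+\leq\E\bigl(B'^pN(Y)^p-t^p\bigr)_+<\infty.
\end{align*}
Since $Y$ is unbounded, this forces $L/C\leq B'$. Hence $L\leq C$.

Theorem~1 of \cite{LN} states that, for $p\geq2$, every random vector $V$ in $\R^d$ and every norm $N$ satisfy
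\[
\|N(V)\|_p\leq2\sqrt e\,\sqrt{1+d/p}\;\sup_\theta\|\theta\cdot V\|_p,
\]
where $\theta$ ranges over the dual unit ball. This bounds the $p$-summing norm of the identity of $(\R^d,N)$. Pietsch's domination theorem (Theorem~2.12 of \cite{DJT}) then provides a measure $\nu$ satisfying \eqref{eq:pietsch} with $C=2\sqrt e\,\sqrt{1+d/p}$.

(c) Given $\varepsilon\in(0,1)$, choose $\theta_1,\dots,\theta_k$ in the dual unit ball of $N$ such that $\max_i|\theta_i\cdot x|\geq(1-\varepsilon)N(x)$ for all $x$. The uniform measure on these points satisfies \eqref{eq:pietsch} with $C=k^{1/p}/(1-\varepsilon)$. The argument of (b) gives $L\leq C$ for every $p$. Let $p\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{remark}
Suppose that $K$ is the cube $[0,1]^d$ or has a smooth boundary. Conormal vectors then have a nonnegative scalar product, so Lemma~\ref{lem:large} applies to the Euclidean norm with $B=1$. The last step of (a) and Proposition~\ref{prop:bounded} give $\lambda\leq1$. In particular, no contract whose reference is uniform on the cube has amplification above one. For a compactly supported reference, amplification requires both sharp corners of $K$ and a heavy tailed total risk.
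\end{remark}

\section{Unbounded reference distributions}\label{sec:unbounded}

Definition~8 of \cite{CGH} formulates $\mu$-Bickel-Lehmann dispersion on the unit cube, but $\mu$-quantiles are defined there for every absolutely continuous reference with finite second moment. In that larger class, the bound of order $\sqrt d$ fails.

\begin{theorem}[Linear amplification]\label{thm:linear}
Let $d\geq2$ and $0<L<\lfloor d/2\rfloor/4$. There is a contract with strictly convex potentials on $\R^d$, whose reference has unbounded support and finite second moment, such that $LY\lcx X$ and $LY\lcx Z$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Index the coordinates modulo $d$, and let $\rho(n,l)$ be the distance from $n-l$ to $d\mathbb Z$. Let $m\geq2$ be large. Draw a level $n\geq0$ with probability $p_n$ proportional to $(m^2+1)^{-n}$, and draw independent uniform signs $\sigma_l$, one for each coordinate. Put
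\[
U=m^n\sigma_ne_n,\qquad W=\sum_{l\not\equiv n}m^{n+\rho(n,l)}\sigma_le_l,\qquad X=2U+W,\qquad Z=2U-W.
\]
These vectors are symmetric and square integrable, and $Y=4U$. The pairs $(U,X)$ and $(U,Z)$ have the same distribution, and $X$ is not supported by a hyperplane.

We first check that this is a discrete contract. Let $\varphi(v)=\psi(v)$ be the supremum of $x\cdot v-m^{2n}$ over all levels $n$ and all values $x$ of $X$ at level $n$. It is finite on $\R^d$, since $\|x\|=O(m^n)$ as $n\to\infty$. Let $u$ be a value of $U$ at level $n$. At $v=u$, the terms of level $n$ equal $m^{2n}$ if $x$ occurs together with $u$, and they are negative otherwise. If $x'$ has level $n'\neq n$, then
\[
x'\cdot u-m^{2n'}\leq m^{n+n'+|n-n'|}-m^{2n'}\leq m^{2n}.
\]
Hence $X,Z\in\partial\varphi(U)$. Condition (ii) holds with $\nu=e_n$. The range of $L$ is open, so by Lemmas~\ref{lem:reg} and~\ref{lem:stab} it suffices to prove $LY\lcx X$ for large $m$.

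Put $q=\lfloor d/2\rfloor$ and $M=4L<q$. Fix $\theta\neq0$ and $t>0$, and write
\[
A=\E(|\theta\cdot X|-t)_+,\qquad b_j=m^j|\theta_j|,\qquad a_j=p_jb_j,\qquad J=\{j\geq0:\,Mb_j>t\}.
\]
Then $\E(L|\theta\cdot Y|-t)_+\leq M\sum_{j\in J}a_j$. By symmetry and \eqref{eq:stoploss}, we need to bound the right side by $A$. The estimates below hold as $m\to\infty$, uniformly in $\theta$, $t$ and $j$.

Given the level, the coordinates of $X$ are independent and centered. By Jensen's inequality, we can bound the contribution of each level to $A$ from below by keeping a single coordinate. For $j\in J$, keeping coordinate $j$ at the levels $j+1,\dots,j+q$ gives
\begin{equation}\label{eq:later}
A\geq\sum_{k=1}^qp_{j+k}(m^{2k}b_j-t)_+\geq a_j\sum_{k=1}^q\frac{m^{2k}-M}{(m^2+1)^k}=(q-o(1))\,a_j.
\end{equation}

Let $j_0=\min J$, and let $j\in J$ with $j>j_0$. If $b_j\geq2t$, keeping coordinate $j$ at level $j-1$ gives
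\[
A\geq p_{j-1}(b_j-t)\geq m^2a_j/2.
\]
If $b_j<2t$, then $b_j<2Mb_{j_0}$, so that $a_j\leq2Mm^{-2}a_{j_0}$. In view of \eqref{eq:later}, both cases give $a_j=O(m^{-2})A$. Since $a_{j+d}\leq a_j/2$, the sum of the $a_j$ over $J\setminus\{j_0\}$ is at most $2d$ times its largest term. Applying \eqref{eq:later} to $j_0$, we conclude that
\[
M\sum_{j\in J}a_j\leq\bigl(M/q+o(1)\bigr)A\leq A
\]
for large $m$.
\end{proof}

\section*{Conclusion}

With several goods, a reduction in $\mu$-Bickel-Lehmann dispersion can increase the risk of every portfolio. Over compactly supported references, the largest possible factor is asymptotically $\sqrt d/2$ for square integrable risks and is of order $\sqrt{1+d/p}$ under a moment of order $p$. A weak form of the univariate conclusion, namely $\lambda\leq1$, survives in that class when the total risk has all moments, and also when the convex hull of the support of $\mu$ is a cube or is smooth. For references with only a finite second moment, we have obtained a lower bound of order $d$, but no upper bound unless the total risk is bounded. The correct order in that class remains open, as does the exact value of $\Lambda(d,2)$.

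\end{document}
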